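# A Short Proof of the Uniform Convergence Rate for Kernel Regression in the Presence of Ordinary Smooth Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Carroll, Delaigle and Hall (2011) base their theory of shape-constrained errors-in-variables regression on a uniform convergence rate for the deconvolution kernel estimator and its derivatives. The result concerns smooth curves, ordinary smooth measurement errors, and intervals on which the design density is bounded away from zero. We give a short, self-contained proof, which uses no truncated variables, grid, concentration inequality or moderate deviation theorem. The rate, the range of bandwidths and the uniformity over regression functions are unchanged, and four moments always suffice. We make explicit that the kernel is of second order and correct one misprint in the hypotheses, showing that the theorem fails if either adjustment is omitted. The other two theorems of that paper concern tilting. We show that they do not hold as stated, and prove corrected versions.

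KEYWORDS. Deconvolution; Errors in variables; Kernel methods; Maximal inequality; Nonparametric regression; Tilting; Uniform convergence.

## 1 Introduction

Suppose that a regression curve $g(x)=E(Y\,|\,X=x)$ is to be recovered when only a noisy version $W$ of the covariate $X$ is recorded. To know whether an estimator inherits the monotonicity or convexity of $g$, one must control its derivatives at all points of an interval at once. Theorem 1 of Carroll, Delaigle and Hall (2011), hereafter CDH, provides this control. It is the theorem singled out in their introduction, and their other results depend on it. Their proof discretizes the interval, expands the variance asymptotically, and adapts the proof of a moderate deviation theorem of Rubin and Sethuraman (1965), one of whose hypotheses fails in this setting.

In this paper we derive the theorem from two elementary inequalities:

$$
e^t\le 1+t+t^2\quad(|t|\le1),\qquad \sup_{\mathcal I}e^{S}\le e^{S(x_0)}+\int_{\mathcal I}|S'|\,e^{S}\quad(x_0\in\mathcal I). \tag{1.1}
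$$

Here $S$ is a continuously differentiable function on an interval $\mathcal I$. The quadratic in (1.1) is positive on the whole line. We can therefore apply the first inequality on the event that no response is large, discard that event, and compute with the first two moments of the original data. The second inequality then makes the bound uniform in $x$. The entire proof is in Appendix A.1.

Global convergence of errors-in-variables regression estimators was studied earlier by Fan and Truong (1993), Masry (1993) and Ioannides and Alevizos (1997). Kato and Sasaki (2019) construct uniform confidence bands, assuming four moments and further regularity of the error distribution. Taking absolute values inside the Fourier integral gives a uniform bound very quickly; see for example Guha Niyogi and Dey (2026, section 3.2). In the present problem, however, that bound loses a factor $(h\log n)^{-1/2}$, where $h$ is the bandwidth.

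The simplest route to the full rate that we know of in the literature is the classical one for kernel averages; see Mack and Silverman (1982), Hansen (2008) and, for a recent instance, Matsuoka and Torrent (2026). One truncates the responses and bounds both the discarded part and its mean. One then covers the interval by small cells, bounds the oscillation in each, and applies a Bernstein-type inequality at their centers. Einmahl and Mason (2005) instead use entropy bounds and Talagrand's inequality. Our argument also rests on an exponential moment, but it has no truncation remainder, no cells and no quoted tail bound.

Neither inequality in (1.1) is new. The first is familiar from proofs of the exponential bounds of Bernstein and Kolmogorov, and Catoni (2012) uses products of positive quadratics to handle heavy tails. The second is the one-dimensional Sobolev inequality, used in a similar way by Gallagher (1967). Controlling a process through an integrated exponential goes back at least to Garsia *et al.* (1970). Our contribution is the short proof obtained by combining these devices. Our treatment of the bias and of the ratio is standard.

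## 2 Methodology

### 2.1 Model and estimator

We observe independent copies $(W_1,Y_1),\ldots,(W_n,Y_n)$ of $(W,Y)$, where

$$
Y=g(X)+\epsilon,\qquad W=X+U, \tag{2.1}
$$

and $X$, $U$ and $\epsilon$ are independent. Write $f_X$, $f_U$ and $f_W$ for the densities of $X$, $U$ and $W$, and put $\phi_U(t)=E(e^{itU})$. For a real, continuous, integrable kernel $K$ with $\phi_K(t)=\int e^{itu}K(u)\,du$, and a bandwidth $h$, define the real function

$$
K_U(u)=\frac1{2\pi}\int e^{-itu}\,\frac{\phi_K(t)}{\phi_U(t/h)}\,dt. \tag{2.2}
$$

Given responses $V_1,\ldots,V_n$, put

$$
T_V(x)=\frac1{nh}\sum_{j=1}^nV_j\,K_U\{(x-W_j)/h\}. \tag{2.3}
$$

Taking $V_j=1$ gives the density estimator $\widehat f_X=T_1$ of Carroll and Hall (1988) and Stefanski and Carroll (1990). The regression estimator of Fan and Truong (1993) is $\widehat g=T_Y/T_1$.

### 2.2 Tilting and hypothesis testing

For a probability vector $p=(p_1,\ldots,p_n)$, the tilted estimator $\widehat g(\cdot\,|\,p)$ of CDH is obtained from $\widehat g$ on replacing each $Y_j$ by $np_jY_j$. The amount of tilting is measured by

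$$
D_0(p)=-\sum_j\log(np_j),\qquad D_\rho(p)=\frac{n-\sum_j(np_j)^\rho}{\rho(1-\rho)}\ \ (0<\rho<1),\qquad D_1(p)=\sum_jnp_j\log(np_j).
$$

Their statistic for testing monotonicity on $\mathcal I$ is $D_\rho(\widehat p)$. We interpret it as the infimum of $D_\rho(p)$ over those $p$ for which $\widehat g(\cdot\,|\,p)$ is nondecreasing on $\mathcal I$, with $\inf\emptyset=\infty$.

## 3 Theoretical properties

### 3.1 Introduction

Our theorems are numbered as in CDH. Theorem 1 is the main result. Theorems 2 and 3 are corrected forms of their results on tilting, and play no part in its proof.

Throughout, $\mathcal I$ is a nondegenerate interval with $f_0=\inf_{\mathcal I}f_X>0$. Its length $|\mathcal I|$ is then at most $1/f_0$.

### 3.2 Properties of the non-tilted estimator

Fix an integer $\ell\ge0$. We refer to the following assumptions as **(3.1)**.

- (a) $E(\epsilon)=0$ and $E|\epsilon|^r<\infty$.
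- (b) $f_X$ has $\ell+2$ bounded derivatives.
- (c) $\phi_K$ has compact support, $\phi_K(0)=1$, and $K$ is of second order, meaning that $\int u^2|K(u)|\,du<\infty$ and $\int uK(u)\,du=0$.
- (d) $|\phi_U(t)|\ge B_1(1+|t|)^{-\alpha}$ for all $t$, where $B_1,\alpha>0$.
- (e) $h\to0$, and $nh^{2(\alpha+\ell+1+\eta)}\ge1$ for some $\eta>0$ and all large $n$.

Given $B_2>0$, let $\mathcal G$ consist of the $(\ell+2)$-times differentiable functions $g$ such that

$$
\max_{0\le m\le\ell+2}\sup|(gf_X)^{(m)}|\le B_2,\qquad \sup_wE\{|g(X)|^r\,|\,W=w\}f_W(w)\le B_2,\qquad E|g(X)|^r\le B_2. \tag{3.2}
$$

Define

$$
\delta_n=\big(nh^{2\alpha+2\ell+1}\big)^{-1/2}(\log n)^{1/2}+h^2 .
$$

**Theorem 1.** *Assume* (2.1) *and* (3.1), *and define $\mathcal G$ by* (3.2), *where*

$$
r\ge2+\frac2{2\alpha+2\ell+1}. \tag{3.3}
$$

*Then, for some $B_3>0$,*

$$
\sup_{g\in\mathcal G}P\Big\{\sup_{x\in\mathcal I}\big|\widehat g^{(\ell)}(x)-g^{(\ell)}(x)\big|\ge B_3\,\delta_n\Big\}\to0. \tag{3.4}
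$$

**Remark 1.** Result (3.4) is (5.3) of CDH. They require $r$ to be sufficiently large, in a way that depends on $\alpha$ and $\eta$. Condition (3.3) does not involve $\eta$, and $r=4$ always satisfies it.

**Remark 2.** Our hypotheses differ from the printed conditions (5.1) and (5.2) of CDH in two places. In both we state what their proof uses. First, their (5.1)(c) does not mention the order of $K$, although their bias formula (A.1) relies on it. Secondly, their function $\chi_2(w)=E\{|g(X)|^r\,|\,W=w\}f_X(w)$ should have $f_W$ in place of $f_X$, since they use it to bound the moments of $Y$. With that change their (5.2) is exactly (3.2). Appendix A.4 shows that (3.4) is false if either condition is read literally.

### 3.3 Properties of the tilted estimator

**Theorem 2.** *Assume the conditions of Theorem 1, and let $g\in\mathcal G$. Suppose that $g$ and $\gamma$ are positive, are bounded away from zero and infinity, and have $\ell+2$ continuous derivatives.*

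*(i) There exist constants $c,B_4>0$ and probability weights $p_j$, which are functions of $W_1,\ldots,W_n$, such that the $np_j$ are uniformly bounded away from zero and infinity and*

$$
P\Big\{\sup_{x\in\mathcal I}\big|\widehat g^{(\ell)}(x\,|\,p)-c\,\gamma^{(\ell)}(x)\big|\ge B_4\,\delta_n\Big\}\to0. \tag{3.5}
$$

*(ii) If $\ell=0$, $\epsilon$ is bounded and $\gamma$ is a sufficiently large constant, then no probability weights satisfy* (3.5) *with $c=1$.*

**Remark 3.** CDH state part (i) with $c=1$, and we use their weights. Their proof assumes that the weight function has mean one, but their formula (A.21) already determines that function, including its scale. The factor $c$ is harmless for constraints, such as monotonicity or convexity, that are preserved under multiplication by positive constants.

### 3.4 Properties of the test statistic

The size of $D_\rho(\widehat p)$ under the alternative depends on the following condition:

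$$
\epsilon\text{ is bounded, if }0\le\rho<1;\qquad E(e^{\theta_0|\epsilon|})<\infty\text{ for some }\theta_0>0,\text{ if }\rho=1. \tag{3.6}
$$

**Theorem 3.** *Assume the conditions of Theorem 1 with $\ell=1$. Let $g\in\mathcal G$ be bounded, and suppose that it is not nondecreasing on $\mathcal I$.*

*(i) If* (3.6) *holds, then $P\{D_\rho(\widehat p)\ge B_5n\}\to1$ for some $B_5>0$.*

*(ii) If* (3.6) *fails, then $D_\rho(\widehat p)/n\to0$ in probability.*

**Remark 4.** Theorem 3 of CDH asserts a lower bound of order $n$ without (3.6). The step that fails is their property $(\mathrm P_1)$, according to which the optimal weights inherit upper and lower bounds from any feasible weights. Their simulations use $\rho=1$ and normal $\epsilon$, a case covered by part (i). Part (ii) is an instance of the phenomenon of Bahadur and Savage (1956), that a little mass in a tail can move a mean a long way. Schennach (2007) describes a related contrast between empirical likelihood and exponential tilting.

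## 4 Discussion

The stochastic part of Theorem 1 requires only that $h^\alpha K_U$ and its derivatives be bounded in the supremum and $L_2$ norms. Since we never divide by a standard deviation, we need no expansion of the variance, and no lower bound for it. Since the supremum is taken after exponentiating, a very crude bound on the derivative is enough: a factor $n^2$ there changes only the constant $B_3$.

We have not considered the lower bound (5.4) of CDH, or their bootstrap calibration. In particular, Theorem 3(ii) does not show that their test is inconsistent, because the critical value may be of smaller order still.

## A Appendix

### A.1 Proof of Theorem 1

Put $\lambda=\{(\log n)/(nh)\}^{1/2}$ and $s=2\alpha+2\ell+1$, so that $\delta_n=h^{-\alpha-\ell}\lambda+h^2$. By (3.1)(e), $nh^{s+1}$ grows at least as fast as a positive power of $n$. Hence $\delta_n\to0$ and $\lambda\to0$. Take $n\ge3$ so large that $h\le1$ and $\lambda\le1$. Then $h^{-1}\le n$ and, by (3.3),

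$$
n\lambda^r\le n\lambda^{2+2/s}=\big\{(\log n)^{s+1}/(nh^{s+1})\big\}^{1/s}\to0. \tag{A.1}
$$

To treat $T_Y$ and $T_1$ together, let $(W_j,V_j)$ be independent copies of a pair $(W,V)$ such that, for a function $\gamma$ and a constant $B\ge1$,

$$
E|V|^r\le B,\qquad \sup_wE(V^2\,|\,W=w)f_W(w)\le B, \tag{A.2}
$$

$$
E(V\,|\,W)=E\{\gamma(X)\,|\,W\},\qquad \max_{0\le m\le\ell+2}\sup|(\gamma f_X)^{(m)}|\le B. \tag{A.3}
$$

A single $B$ serves for $(V,\gamma)=(1,1)$ and for $(V,\gamma)=(Y,g)$ with any $g\in\mathcal G$. This follows from (3.1)(a), (3.1)(b) and (3.2), because $g^2\le1+|g|^r$ and $f_W\le\sup f_X<\infty$. All constants and rates below depend on $(V,\gamma)$ only through $B$.

**Lemma 1.** *Assume* (A.2). *Let $L$ be a real, continuously differentiable function, possibly depending on $n$, with $|L|\le1$, $|L'|\le1$ and $\int L^2\le1$. Put*

$$
\xi_j(x)=\lambda V_jL\{(x-W_j)/h\},\qquad S(x)=\sum_{j=1}^n\{\xi_j(x)-E\xi_j(x)\}.
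$$

*Then*

$$
P\Big\{\sup_{\mathcal I}|S|\ge(B+3)\log n\Big\}\le Bn\lambda^r+2(1+2B|\mathcal I|)/n .
$$

*Proof of Lemma 1.* Let $\mathcal E$ be the event that $\lambda|V_j|\le1$ for all $j$. By (A.2),

$$
P(\mathcal E^c)\le Bn\lambda^r,\qquad nE\{\xi_1(x)^2\}\le Bn\lambda^2h=B\log n .
$$

The quadratic $1+t+t^2$ is positive everywhere and is at least $e^t$ on $[-1,1]$. Therefore $1_{\mathcal E}\prod_je^{\xi_j}\le\prod_j(1+\xi_j+\xi_j^2)$, both on $\mathcal E$ and off it. By independence, for each $x$,

$$
E\{1_{\mathcal E}\,e^{S(x)}\}\le e^{-nE\xi_1}\big(1+E\xi_1+E\xi_1^2\big)^n\le e^{nE\xi_1^2}\le n^B .
$$

On $\mathcal E$ we have $|S'|\le n(1+\lambda E|V|)/h\le2Bn^2$. So, for any fixed $x_0\in\mathcal I$, the fundamental theorem of calculus gives

$$
E\Big(1_{\mathcal E}\sup_{\mathcal I}e^S\Big)\le E\{1_{\mathcal E}\,e^{S(x_0)}\}+2Bn^2\int_{\mathcal I}E\{1_{\mathcal E}\,e^{S(x)}\}\,dx\le(1+2B|\mathcal I|)\,n^{B+2}.
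$$

Apply Markov's inequality at level $n^{B+3}$, do the same with $-L$ in place of $L$, and add $P(\mathcal E^c)$. □

*Stochastic error.* By (3.1)(d), $|\phi_U(t/h)|^{-1}\le B_1^{-1}h^{-\alpha}(1+|t|)^\alpha$. Differentiate (2.2) under the integral sign. Since $\phi_K$ is bounded and compactly supported, the triangle inequality and Plancherel's identity show that the supremum and $L_2$ norms of $K_U^{(m)}$ are at most $C_1h^{-\alpha}$ for $0\le m\le\ell+1$. Thus Lemma 1 applies to $L=h^\alpha K_U^{(m)}/C_1$ for each $m\le\ell$. By (A.1), with probability tending to 1,

$$
\sup_{\mathcal I}\big|T_V^{(m)}-ET_V^{(m)}\big|=C_1h^{-\alpha-m}\lambda\,\frac{\sup_{\mathcal I}|S|}{\log n}\le C_1(B+3)\,h^{-\alpha-\ell}\lambda .
$$

*Bias.* As in Stefanski and Carroll (1990), (2.2) and Fourier inversion give $E[K_U\{(x-W)/h\}\,|\,X]=K\{(x-X)/h\}$. By (A.3), therefore,

$$
ET_V(x)=h^{-1}E[\gamma(X)K_U\{(x-W)/h\}]=\int K(u)\,(\gamma f_X)(x-hu)\,du .
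$$

Differentiate $m\le\ell$ times, which dominated convergence permits. Taylor's theorem and (3.1)(c) then give $|ET_V^{(m)}-(\gamma f_X)^{(m)}|\le\frac12Bh^2\int u^2|K(u)|\,du$. Hence, with probability tending to 1,

$$
\max_{0\le m\le\ell}\,\sup_{\mathcal I}\big|T_V^{(m)}-(\gamma f_X)^{(m)}\big|\le C_2\,\delta_n. \tag{A.4}
$$

*The ratio.* For $m\le\ell$, the derivative $(a/b)^{(m)}$ is a fixed polynomial in $a,\ldots,a^{(m)},b,\ldots,b^{(m)}$, divided by $b^{m+1}$. It is a Lipschitz function of these arguments on the box where they all lie in $[-B-1,B+1]$ and $b\ge f_0/2$. At points of $\mathcal I$, the arguments for $(a,b)=(\gamma f_X,f_X)$ lie in that box. So do those for $(a,b)=(T_V,T_1)$, provided that $n$ is large and (A.4) holds for both $V$ and $1$. Thus, with probability tending to 1,

$$
\inf_{\mathcal I}T_1\ge f_0/2,\qquad \max_{0\le m\le\ell}\,\sup_{\mathcal I}\big|(T_V/T_1)^{(m)}-\gamma^{(m)}\big|\le C_3\,\delta_n. \tag{A.5}
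$$

Taking $(V,\gamma)=(Y,g)$ and $B_3>C_3$ proves (3.4). □

### A.2 Proof of Theorem 2

If $\omega_1,\ldots,\omega_n$ are positive with average $\bar\omega$, and if $np_j=\omega_j/\bar\omega$ and $V_j=\omega_jY_j$, then

$$
\widehat g(\cdot\,|\,p)=\bar\omega^{-1}\,T_V/T_1. \tag{A.6}
$$

*Part (i).* Only the values of $\gamma$ near $\mathcal I$ matter. Using a smooth cutoff, we may therefore assume that $\gamma=1$ outside a compact set, so that $\gamma f_X$ has $\ell+2$ bounded derivatives. Let $\omega_j=\omega(W_j)$, where

$$
\omega(w)=E\{\gamma(X)\,|\,W=w\}\big/E\{g(X)\,|\,W=w\}.
$$

This function is bounded away from zero and infinity, and hence so are the $np_j$. The variable $V=\omega(W)Y$ satisfies (A.2) and (A.3) for some $B$. With $c=1/E\{\omega(W)\}$, Chebyshev's inequality gives $\bar\omega^{-1}=c+O_p(n^{-1/2})$. Since $n^{-1/2}=o(\delta_n)$, (3.5) follows from (A.5) and (A.6).

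*Part (ii).* Following CDH, we integrate against a smooth function. Let $\psi$ be an infinitely differentiable probability density supported in $\mathcal I$, and put $\kappa(w)=h^{-1}\int K_U\{(x-w)/h\}\psi(x)\,dx$. The Fourier transform $\phi_\psi$ decreases faster than any power. Hence, by (2.2) and (3.1)(d), for all $w$ and $h$,

$$
|\kappa(w)|=\frac1{2\pi}\bigg|\int e^{itw}\,\frac{\phi_\psi(-t)\,\phi_K(ht)}{\phi_U(t)}\,dt\bigg|\le C_\psi<\infty .
$$

When $T_1>0$ on $\mathcal I$ we have, for every $p$,

$$
\int\widehat g(x\,|\,p)\,T_1(x)\,\psi(x)\,dx=\sum_{j=1}^np_jY_j\,\kappa(W_j). \tag{A.7}
$$

Under the assumptions of part (ii), $|Y|\le y_0$ for a constant $y_0$, so the right side is at most $C_\psi y_0$. If (3.5) held with $c=1$, then by (A.4) the left side would converge in probability to $\gamma\int f_X\psi\ge\gamma f_0$. This is impossible when $\gamma>C_\psi y_0/f_0$. □

### A.3 Proof of Theorem 3

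*Part (i).* Since $g$ is continuous and not nondecreasing, there exist a number $b$, a number $d>0$, and open intervals $\mathcal J_1,\mathcal J_2\subset\mathcal I$, with $\mathcal J_1$ to the left of $\mathcal J_2$, such that $g\ge b+2d$ on $\mathcal J_1$ and $g\le b-2d$ on $\mathcal J_2$. Fix an infinitely differentiable probability density $\psi_k$ supported in each $\mathcal J_k$. By (A.5), we may work on the event that $|\widehat g-g|\le d$ and $T_1\ge f_0/2$ on $\mathcal I$.

A nondecreasing function is either at most $b$ throughout $\mathcal J_1$ or at least $b$ throughout $\mathcal J_2$. So, if $\widehat g(\cdot\,|\,p)$ is nondecreasing, then on one of the $\mathcal J_k$ the difference $\widehat g(\cdot\,|\,p)-\widehat g$ has constant sign and absolute value at least $d$. Apply (A.7), with $\psi=\psi_k$, to $p$ and to the uniform weights, and subtract. For all such $p$ this gives

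$$
\frac1n\sum_{j=1}^n|np_j-1|\,|Y_j|\ge C_4\equiv\frac{d\,f_0}{2\max_kC_{\psi_k}}. \tag{A.8}
$$

Next we use convex duality, as is usual for these divergences (see Broniatowski and Keziou, 2012). Since $\sum_j(np_j-1)=0$, we can write $D_\rho(p)=\sum_jF(np_j)$, where $F(1)=F'(1)=0$, $F''(t)=t^{\rho-2}$, and $F(0)$ is defined as a limit. We claim that, for all $t\ge0$,

$$
|t-1|\,y\le F(t)+\Psi(y),\qquad
\Psi(y)=\begin{cases}e^y-1-y,&\rho=1,\ y\ge0,\\ 2y^2,&\rho<1,\ 0\le y\le1/8.\end{cases} \tag{A.9}
$$

For $\rho=1$, the maximum over $t$ of $\pm(t-1)y-F(t)$ is $e^{\pm y}-1\mp y\le\Psi(y)$. For $\rho<1$, we have $F''\ge1/4$ on $(0,2]$. Hence $F(t)\ge(t-1)^2/8$ for $t\le2$ and, by convexity, $F(t)\ge(t-1)/8$ for $t\ge2$. These bounds give (A.9).

By (3.6) and the boundedness of $g$, (A.9) applies to $y=\theta|Y_j|$ for small $\theta>0$, and $E\Psi(\theta|Y|)=O(\theta^2)$ as $\theta\to0$. Fix such a $\theta$ with $E\Psi(\theta|Y|)<\theta C_4/2$. By (A.8), (A.9) and the law of large numbers, with probability tending to 1,

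$$
D_\rho(\widehat p)/n\ge\theta C_4-\frac1n\sum_j\Psi(\theta|Y_j|)\ge\theta C_4/2 .
$$

*Part (ii).* Since (3.6) fails, there is a sign $\nu=\pm1$ such that $q_M=P(\nu\epsilon>M)>0$ for all $M$. When $\rho=1$ we can choose $\nu$ so that also

$$
\liminf_{M\to\infty}M^{-1}\log(1/q_M)=0, \tag{A.10}
$$

since otherwise both tails of $\epsilon$ would decrease exponentially.

Choose a bounded function $\gamma$ with three bounded derivatives, such that $\gamma'=1$ on $\mathcal I$. By adding a constant, arrange that $\nu(\gamma-g)\ge0$ everywhere. Put $C_5=2\sup|\gamma-g|$, fix $M>\max(C_5,2\sup|g|)$, and define

$$
\omega=1+\frac{\gamma(X)-g(X)}{q_MY}\quad\text{if }\nu\epsilon>M,\qquad \omega=1\quad\text{otherwise}.
$$

When $\nu\epsilon>M$ we have $\nu Y\ge M/2$, and so $1\le\omega\le1+C_5/(Mq_M)\le2/q_M$.

The variable $V=\omega Y$ differs from $Y$ by a bounded amount, and $E(V\,|\,X,U)=\gamma(X)$. Thus (A.2) and (A.3) hold, with $B$ depending on $M$. Let $\omega_j$ be the value of $\omega$ for the $j$th observation, and put $np_j=\omega_j/\bar\omega$. By (A.5) and (A.6), $\widehat g(\cdot\,|\,p)$ is increasing on $\mathcal I$ with probability tending to 1. In that case $D_\rho(\widehat p)\le D_\rho(p)$. It does not matter that $p$ is unobservable, since it serves only to bound an infimum.

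Now $1/\bar\omega\le np_j\le\omega_j$. If $\rho<1$, the definition of $D_\rho$, the inequality $1-t^\rho\le-\rho\log t$ and the law of large numbers give

$$
\frac{D_\rho(p)}n\le\frac{\log\bar\omega}{1-\rho}\to\frac{\log E\omega}{1-\rho}\le\frac{C_5}{(1-\rho)M}.
$$

If $\rho=1$ then, since $\omega_j\ge1$,

$$
\frac{D_1(p)}n\le\frac1n\sum_j\omega_j\log\omega_j\to E(\omega\log\omega)\le\Big(q_M+\frac{C_5}M\Big)\log\frac2{q_M}.
$$

Both bounds can be made arbitrarily small by the choice of $M$. For the second we use (A.10) and the fact that $q_M\to0$. □

### A.4 Argument leading to Remark 2

*The kernel.* Take $\ell=0$, $X$ standard normal, $g(x)=\sin x$, $\mathcal I=[0,1]$ and $h=n^{-1/(2\alpha+5)}$, so that $\delta_n=o(h)$. If $K$ satisfies (3.1)(c), then $K(\cdot-1)$ satisfies the printed condition (5.1)(c) of CDH. The estimator computed with the shifted kernel is $\widehat g(x-h)$. By Theorem 1 on $[-1,1]$, its error at $x=0$ is $-h+o_p(h)$. So (3.4) fails for that kernel.

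*The function class.* Take $\ell=0$, $\epsilon=0$, $\mathcal I=[1/3,2/3]$, and $f_X(x)\propto x^{20}(1-x)^{20}$ on $[0,1]$. Let $U-2$ be standard exponential, so that $\phi_U(t)=e^{2it}/(1-it)$ and $\alpha=1$. Let $K$ be symmetric, with $K(0)>0$, and satisfy (3.1)(c). Then (2.2) gives $K_U(-2/h)=K(0)$. Put $a=n^{-1/21}$ and $h=a^3$, so that (3.1) holds.

Let $\beta$ be smooth, supported in $[1,4]$ and equal to 1 on $[2,3]$. For large $n$, define $g_n(x)=a^2\beta(x/a)/f_X(x)$ on $[a,4a]$, and $g_n=0$ elsewhere. Then $g_nf_X$ and its first two derivatives are bounded uniformly in $n$. Since $W\ge2$, $f_X$ vanishes on the range of $W$, and the printed conditions on $\chi_2$ are vacuous. So all the $g_n$ lie in the printed class, for one $B_2$ and every $r$.

The probabilities $P(a\le X\le4a)$ and $P(2a\le X\le3a,\ W-2\in\mathcal I)$ are both of exact order $a^{21}=n^{-1}$. Hence, with probability bounded away from zero, exactly one $X_j$ lies in $[a,4a]$, this $X_j$ lies in $[2a,3a]$, and $x=W_j-2$ lies in $\mathcal I$. On that event $Y_j\asymp a^{-18}=nh$ and all other responses vanish. Therefore

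$$
T_Y(x)=Y_jK(0)/(nh)\asymp1,\qquad\text{whereas}\qquad g_n(x)=0 .
$$

By (A.4), $T_1\to f_X$ uniformly on $\mathcal I$ in probability. Thus $\widehat g$ is not even uniformly consistent over the printed class.
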